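\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremNN}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dpi}{\,d\pi_t}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\muPL}{\mu_{\rm PL}}
\newcommand{\muEB}{\mu_{\rm EB}}
\newcommand{\muLG}{\mu_{\rm LG}}
\newcommand{\muQG}{\mu_{\rm QG}}
\newcommand{\CT}{C_{\rm T}}
\newcommand{\CWI}{C_{\rm WI}}
\newcommand{\CLS}{C_{\rm LS}}

\title{Talagrand's Inequality at Zero Temperature:\\ A Growth Condition That Allows Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak-\L{}ojasiewicz (PL) condition on $f$ is the zero-temperature limit of the log-Sobolev inequality for $\pi_t\propto e^{-f/t}$. The usual analogy predicts that the limit of Talagrand's transport inequality is quadratic growth (QG). We show that the limit is instead a condition strictly between PL and QG, which asks for quadratic growth away from \emph{every} sublevel set and which allows saddle points. If $f$ attains its minimum and has a Lipschitz gradient (or satisfies a weaker smoothness assumption), the Talagrand constant of $\pi_t$ is $O(t)$ exactly when this condition holds and the minimizer is unique. If in addition $f$ is $C^2$, with a unique minimizer and a gradient bounded away from zero at infinity, we find the exact limiting constant. It includes a variational term for each saddle point, which changes it by a factor of at most $4$ in any dimension. Under the same assumptions, the limit of the transport-information inequality is exactly the error bound condition.
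\end{abstract}

\section{Story of the Question}

This paper is about the following question:
\begin{quote}
``\emph{If the PL condition is the log-Sobolev inequality at zero temperature, then what is Talagrand's inequality at zero temperature?}''
\end{quote}
In their retrospective, \citet{kns26} arrange ten conditions on smooth functions into a hierarchy. The three weakest are PL, the error bound (EB), and quadratic growth (QG). Probability theory has a parallel list. If we write these three conditions for the relative entropy on Wasserstein space, we get the log-Sobolev inequality, the transport-information inequality, and the inequality of \citet{tal} \citep[see][]{ov,bb}. The last of these is equivalent to dimension-free Gaussian concentration \citep{goz}.

As the retrospective points out, \citet{cs} turned the first analogy into a theorem. They showed that the log-Sobolev constant of $\pi_t\propto e^{-f/t}$, divided by the temperature $t$, converges to the reciprocal of the PL constant of $f$. It is natural to guess that the other two analogies become theorems in the same way. This guess is right for EB and wrong for QG.

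\subsection{Level-Set Growth Condition}

Let $f:\R^n\to\R$ be continuous, with minimum value $f^*$ and non-empty solution set $\X$. We say that $f$ has \emph{level-set growth} (LG) with constant $\mu>0$ if
\begin{equation}\label{eq:LG}
f(x)-c\ \ge\ \frac\mu2\,\dist\big(x,\{f\le c\}\big)^2\qquad\text{for all $x$ and all }c\in[f^*,f(x)].
\end{equation}
QG is the case $c=f^*$. Writing $B(x,r)$ for the closed ball, an equivalent form is
\begin{equation}\label{eq:ball}
\min_{B(x,r)}f\ \le\ f(x)-\frac\mu2r^2\qquad\text{for all $x$ and all }0\le r\le\dist(x,\X).
\end{equation}
So at every radius short of the solution set, some step makes quadratic progress. This rules out spurious local minima, which QG permits. But the progress may come from negative curvature, so LG allows saddle points, which PL forbids.

To see why this condition should appear, take $f^*=0$ and add to $\pi_t$ a lump of mass about $e^{-c/t}$ at a point $x$ with $f(x)>c$. The entropy cost per unit mass is about $(f(x)-c)/t$. A transport plan does not have to carry the lump to the minimizer. It only has to reach the set $\{f\le c\}$, where $\pi_t$ has enough mass to absorb it. Comparing the two costs gives~\eqref{eq:LG}. Most of our work goes into the converse, and into a further effect that occurs within distance $O(\sqrt t)$ of a saddle point.

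\subsection{Contributions}

The assumptions (A1) and (A2) below are stated in Section~\ref{sec:defs}. The first is a weak form of smoothness. The second asks for a $C^2$ function with a unique minimizer and a gradient bounded away from zero at infinity.
\begin{enumerate}
\item Under (A1), we show that the Talagrand constant of $\pi_t$ is $O(t)$ if and only if $f$ satisfies LG and has a unique minimizer. The order $t$ is what we get for strongly-convex $f$. The usual route through the log-Sobolev inequality cannot give this order when $f$ has a saddle point.
\item Under (A1) and (A2), we find the exact zero-temperature limits of the Talagrand and transport-information constants. The first is determined by the LG constant and the negative Hessian eigenvalues at the saddle points. The second is determined by the EB constant.
\item We place LG strictly between PL and QG. For $C^2$ functions whose gradient grows at least linearly, it is equivalent to QG together with the strict saddle property. Thus a standard assumption of non-convex optimization has a meaning in terms of concentration of measure.
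\end{enumerate}

\section{Relationships Between Conditions and Inequalities}

Our starting point is the following result of \citet{cs}.
\begin{theoremNN}
Let $f\in C^2(\R^n)$ have a unique minimizer and satisfy $\Delta f\le L(1+\norm{\nabla f}^2)$, and let $\pi_t\propto e^{-f/t}$ be probability measures. Then $\CLS(\pi_t)/t\to1/\muPL$ as $t\to0$.
\end{theoremNN}
We first define these constants and their relatives, and then give the corresponding results for the two transport inequalities. All proofs are in the appendices.

\subsection{Definitions}\label{sec:defs}

We write $\muLG$ for the largest $\mu\ge0$ allowed in~\eqref{eq:LG}, and we set $1/0=\infty$. Similarly, $\muPL$, $\muEB$ and $\muQG$ are the largest constants such that, for all $x$,
\[
\tfrac12\norm{\nabla f(x)}^2\ge\muPL(f(x)-f^*),\quad
\norm{\nabla f(x)}\ge\muEB\dist(x,\X),\quad
f(x)-f^*\ge\tfrac{\muQG}{2}\dist(x,\X)^2 .
\]
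Let $W_2$ be the Wasserstein distance and $\KL$ the relative entropy. For a probability measure $\nu=\psi^2\pi_t$, with $\psi\ge0$ Lipschitz and compactly supported, the Fisher information is $I(\nu)=4\int\norm{\nabla\psi}^2\dpi$. Inequalities involving $I$ range over these $\nu$.
\begin{enumerate}
\item \textbf{Log-Sobolev}: $\CLS(\pi_t)$ is the least $\lambda$ such that $\KL(\nu\|\pi_t)\le\frac\lambda2I(\nu)$.
\item \textbf{Transport-information}: $\CWI(\pi_t)$ is the least $\lambda$ such that $W_2^2(\nu,\pi_t)\le\lambda^2I(\nu)$.
\item \textbf{Talagrand}: $\CT(\pi_t)$ is the least $\lambda$ such that $W_2^2(\nu,\pi_t)\le2\lambda\KL(\nu\|\pi_t)$ for all probability measures $\nu$.
\end{enumerate}
We use two assumptions.
\begin{itemize}
\item[(A1)] $f$ is differentiable and attains its minimum, $e^{-f/t}$ is integrable for some $t>0$, and for some $L>0$
\[
\norm{\nabla f(y)-\nabla f(x)}\le L(1+\norm{\nabla f(x)})\norm{y-x}\quad\text{whenever }\norm{y-x}\le1 .
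\]
\item[(A2)] $f$ is $C^2$, has a unique minimizer, and satisfies $\liminf_{\norm x\to\infty}\norm{\nabla f(x)}>0$.
\end{itemize}
The inequality in (A1) holds whenever the gradient is Lipschitz. We do not assume that stationary points are isolated or non-degenerate.

Finally, we need a constant for each saddle point. For a bounded function $v$, let
\[
P_\lambda v(y)=\sup_x\Big\{v(x)-\frac{\norm{x-y}^2}{2\lambda}\Big\},\qquad D_\lambda v=P_\lambda v-v\ge0,
\]
and let $\Psi(s)=e^s-1-s\ge 0$. For a positive-definite $k\times k$ matrix $\Gamma$, define $\tau(\Gamma)$ as the infimum of the $C>0$ such that
\begin{equation}\label{eq:model}
\int_{\R^k}\Psi(g(y))\,e^{\langle\Gamma y,y\rangle/2}\,dy\ \le\ \int_{\R^k}D_Cg(y)\,e^{\langle\Gamma y,y\rangle/2}\,dy
\end{equation}
for all continuous compactly-supported $g$. This is the dual form of Talagrand's inequality for an upside-down Gaussian. Let $\tau_1$ be its value for $k=1$ and $\Gamma=1$.

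At a stationary point $z$, let $\Gamma_z$ be the restriction of $-\nabla^2f(z)$ to the span of the eigenvectors of $\nabla^2f(z)$ with negative eigenvalue. If there are none, we set $\tau(\Gamma_z)=\infty$.

\subsection{Results}

The first result says when Talagrand's inequality holds at the Gaussian scale.
\begin{theorem}\label{thm:iff}
Under (A1), the following are equivalent:
\begin{enumerate}
\item[(i)] $\liminf_{t\to0}\CT(\pi_t)/t<\infty$.
\item[(ii)] $\limsup_{t\to0}\CT(\pi_t)/t<\infty$.
\item[(iii)] $f$ satisfies LG and has a unique minimizer.
\end{enumerate}
\end{theorem}
Our main result gives the exact constant.
\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\Sigma$ be the set of stationary points other than the minimizer. Then, in $(0,\infty]$,
\[
\lim_{t\to0}\frac{\CT(\pi_t)}{t}=\max\Big\{\frac1{\muLG},\ \sup_{z\in\Sigma}\tau(\Gamma_z)\Big\}.
\]
In particular, the limit is $1/\muLG$ if $\Sigma$ is empty. In general it lies between $1/\muLG$ and $\tau_1/\muLG$, where the universal constant $\tau_1$ satisfies $1<\tau_1\le4$ and cannot be replaced by a smaller one.
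\end{theorem}
For the transport-information inequality, the expected answer is correct.
\begin{theorem}\label{thm:WI}
Under (A1) and (A2), we have $\lim_{t\to0}\CWI(\pi_t)/t=1/\muEB$.
\end{theorem}
The last result locates LG in the hierarchy of \citet{kns16,kns26}. It allows multiple minimizers.
\begin{theorem}\label{thm:hier}
Let $f$ be differentiable and attain its minimum.
\begin{itemize}
\item We have $\muEB\le\muLG\le\muQG$, and $\muLG=\muQG$ if $f$ is convex.
\item Among functions with a Lipschitz gradient, $(EB)\equiv(PL)\subsetneq(LG)\subsetneq(QG)$.
\item Suppose $f$ is $C^2$ and $\liminf_{\norm x\to\infty}\norm{\nabla f(x)}/\norm x>0$. Then LG holds if and only if QG holds and the Hessian has a negative eigenvalue at every stationary point outside $\X$.
\end{itemize}
\end{theorem}
The equivalence of EB and PL here is from \citet{kns16}. Note that Theorems~\ref{thm:main} and~\ref{thm:hier} confirm the QG guess for convex functions satisfying (A1) and (A2).

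\subsection{Examples}\label{sec:ex}

The claims below are checked in Appendix~\ref{app:hier}.

\textbf{A quartic with a saddle point}. For a unit vector $e\in\R^2$, let
\[
f_\beta(x)=\frac\beta4(\norm x^2-1)^2+\frac12\norm{x-e}^2 .
\]
This has $\muLG=\muQG=1$ for every $\beta\ge0$. For $\beta>4$ it has a saddle point and a local maximum, so $\CLS(\pi_t)/t\to\infty$, while
\begin{equation}\label{eq:quartic}
\lim_{t\to0}\frac{\CT(\pi_t)}t=\max\Big\{1,\ \tau_1\frac{1+\sqrt{1-4/\beta}}2\Big\}.
\end{equation}
This tends to $\tau_1$ as $\beta\to\infty$, which gives the sharpness claim in Theorem~\ref{thm:main}.

\textbf{The QG guess fails even for univariate PL functions}. Let $f(0)=0$ and $f'(x)=x((x-2)^2+\epsilon)/(x^2+1)$. For $\epsilon>0$ this is a PL function. As $\epsilon\to0$, its QG constant stays bounded below while $\lim_{t\to0}\CT(\pi_t)/t=1/\muLG$ tends to infinity.

\textbf{Invexity does not close the gap}. \citet{kns26} leave open whether smooth invex QG functions satisfy PL on compact sets containing the solutions. The answer is no. The function with $f(0)=0$ and
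\[
f'(x)=x\Big(\sin^2(\log|x|)+\frac{x^2}{1+x^2}\Big)
\]
is invex, satisfies QG and has a Lipschitz derivative, but it violates both PL and LG in every neighbourhood of $0$. It is modelled on their example that violates PL at infinity.

\section{Limitations}

\begin{itemize}
\item \textbf{The results are asymptotic.} The limits have no explicit dependence on the dimension. However, the temperature at which our estimates take effect depends on $f$ and on $n$, and we have not tried to control it.
\item \textbf{The saddle constant is not in closed form.} We know $\tau(\Gamma)$ through its variational definition, and for $\tau_1$ we only prove $1<\tau_1\le4$.
\item \textbf{The exact limits need two derivatives.} Under (A1) alone, we obtain the order of $\CT(\pi_t)$ and the bound $\liminf\CT(\pi_t)/t\ge1/\muLG$. We do not show that a limit exists.
\item \textbf{LG does not make gradient descent converge to a solution}, since the method can start at a saddle point. It does give a short analysis of the cubic Newton method. If the Hessian is $M$-Lipschitz, one step satisfies $f(x^+)\le\min_y\{f(y)+\frac M3\norm{y-x}^3\}$ \citep{np}. When $d=\dist(x,\X)\ge\mu/M$, taking $r=\mu/M$ in~\eqref{eq:ball} shows that $f$ drops by at least $\mu^3/(6M^2)$. Otherwise, $f(x^+)-f^*\le Md^3/3\le\frac23(f(x)-f^*)$. Guarantees of this type are familiar under strict saddle assumptions.
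\end{itemize}

\section{Related Works}

\begin{itemize}
\item \textbf{Low-temperature constants}: The closest work is \citet{cs}, who treat the log-Sobolev and Poincar\'e constants of PL functions. For various landscapes with strict saddles and no spurious minima, \citet{ms}, \citet{ks} and \citet{le} obtain Poincar\'e constants of order $t$ and log-Sobolev constants of order $1$. Through the inequality $\CT\le\CLS$ of \citet{ov}, these give $\CT=O(1)$. Theorem~\ref{thm:iff} gains a factor of $t$.
\item \textbf{Talagrand without log-Sobolev}: \citet{cg} first separated the two inequalities. They also used the Poincar\'e inequality to handle bounded densities, as we do in dual form. \citet{grs} characterize Talagrand's inequality, up to a constant factor, by a log-Sobolev inequality restricted to semi-convex functions. Lemma~\ref{lem:smooth} is in the same spirit, but loses only a factor arbitrarily close to $1$.
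\item \textbf{Transport-information inequalities}: These were developed by \citet{glwy}. \citet{liu} characterizes the quadratic one by a Lyapunov condition for a fixed measure.
\item \textbf{Regularity of sublevel sets}: \citet{bdlm} characterize \L{}ojasiewicz inequalities by distances between sublevel sets. For PL with $f^*=0$, the bound on $\dist(x,\{f\le c\})$ is a multiple of $\sqrt{f(x)}-\sqrt c$, whereas LG uses $\sqrt{f(x)-c}$. As an inequality, LG is a global instance of H\"older metric regularity \citep{fq}. We are not aware of an earlier link between it and transport inequalities.
\item \textbf{Strict saddles}: This property was popularized by \citet{ge}. The proof of Theorem~\ref{thm:hier} uses the observation of \citet{rb} that QG implies EB near the solutions of a $C^2$ function.
\item \textbf{Proof tools}: We use the duality of \citet{bg} and the regularization of \citet{ll}. Lemma~\ref{lem:saddle} is a non-linear version of the localization used for semiclassical eigenvalues \citep{simon}. The bound $\tau_1\le4$ adapts the argument of \citet{tal} for the exponential distribution.
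\end{itemize}

\appendix

\section{Relationships Between Conditions}\label{app:hier}

In this section we prove Theorem~\ref{thm:hier} and check the examples. We write $d(x)=\dist(x,\X)$.

\textbf{The two forms of LG agree}. Assume~\eqref{eq:LG} and let $r\le d(x)$. The case $c=f^*$ shows that $c=f(x)-\mu r^2/2$ is at least $f^*$, and~\eqref{eq:LG} with this $c$ gives~\eqref{eq:ball}. Conversely, apply~\eqref{eq:ball} with $r=\dist(x,\{f\le c\})$ and use that $f\ge c$ on $B(x,r)$.

\textbf{A descent principle}. Let $\omega$ be $C^1$ with $\omega(0)=0$. Suppose $\norm{\nabla f(y)}\ge\omega'(\norm{y-x})>0$ whenever $\norm{y-x}<r$. Then
\begin{equation}\label{eq:descent}
\min_{B(x,r)}f\le f(x)-\omega(r).
\end{equation}
To see this, fix $\theta\in(0,1)$ and minimize $f(y)+\theta\omega(\norm{y-x})$ over $B(x,r)$. An interior minimizer would have $\norm{\nabla f(y)}\le\theta\omega'(\norm{y-x})$. So the minimizer is on the boundary and satisfies $f(y)+\theta\omega(r)\le f(x)$. Now let $\theta\to1$.

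\textbf{EB implies LG, and LG implies QG}. For $r\le d(x)$, use~\eqref{eq:descent} with $\omega(s)=\muEB(rs-s^2/2)$ to get~\eqref{eq:ball} with $\mu=\muEB$. The second implication is the case $c=f^*$.

\textbf{QG implies LG for convex functions}. Moving a distance $r\le d(x)$ toward the nearest solution decreases $f$ by at least $(r/d(x))(f(x)-f^*)\ge\muQG r^2/2$.

\textbf{LG implies strict saddles}. Let $f$ be $C^2$ and let $z\notin\X$ be stationary. Taking $r\to0$ in~\eqref{eq:ball} gives
\begin{equation}\label{eq:negative}
\lambda_{\min}(\nabla^2f(z))\le-\muLG .
\end{equation}

\textbf{QG and strict saddles imply LG}. We work under the assumptions of the last part of Theorem~\ref{thm:hier}, so $\X$ is compact. A Taylor expansion at a nearest solution $x_p$ gives
\[
\langle\nabla f(x),x-x_p\rangle=2(f(x)-f^*)+o(d(x)^2)
\]
uniformly as $d(x)\to0$. By QG and the growth of the gradient, there is thus an $a>0$ with $\norm{\nabla f}\ge a\,d$ wherever $d$ is small enough or large enough. If $d(x)$ is very small or very large and $r\le d(x)$, then $\norm{\nabla f}\ge ar/2$ on $B(x,r/2)$, and~\eqref{eq:descent} gives a decrease of $ar^2/4$.

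The remaining $x$ lie in a compact set disjoint from $\X$. Each point of this set has a neighbourhood on which the first or the second derivative in some fixed direction is below a negative constant. Stepping along this direction or its opposite, compactness gives $a',r_0>0$ such that $\min_{B(x,r)}f\le f(x)-a'r^2$ for $r\le r_0$. Since $d(x)$ is bounded on this set, reducing $a'$ covers all $r\le d(x)$.

\textbf{The quartic example}. Clearly $\muQG=1$. Given $x$, let $V$ be the closed disc with diameter $[x,e]$. Every $y\in V$ satisfies $\norm{x-e}^2-\norm{y-e}^2\ge\norm{x-y}^2$. If also $\norm y$ is between $\norm x$ and $1$, then $f_\beta(x)-f_\beta(y)\ge\frac12\norm{x-y}^2$.

The set of such $y$ contains a path from $x$ to $e$. Take a ray from the origin that contains the centre of $V$, rotate $x$ onto it by the shorter arc, follow it to the unit circle, and rotate to $e$ by the shorter arc. Along this path $f_\beta$ takes every value in $[0,f_\beta(x)]$, so $\muLG=1$.

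The stationary points are $se$ with $(s-1)(\beta s^2+\beta s+1)=0$. For $\beta>4$ the non-optimal ones have $s_\pm=(-1\pm\sqrt{1-4/\beta})/2$, and their Hessian eigenvalues are $1/s$ and $\beta(s-1)(2s+1)$. At $s_-e$ exactly one eigenvalue is negative. By~\eqref{eq:tau} below, this point contributes $\tau_1|s_-|$ in Theorem~\ref{thm:main}, while $s_+e$ contributes at most $\tau_1|s_+|$. This gives~\eqref{eq:quartic}.

The LG argument only used that the radial term is monotone on each side of $\norm x=1$. Modifying this term for $\norm x\ge2$ gives an LG function with a Lipschitz gradient and a saddle point, so LG does not imply PL.

\textbf{The univariate PL example}. For $\epsilon=0$ this is an example of \citet{kns26} that satisfies QG. It violates LG by~\eqref{eq:negative}, because $f'(2)=f''(2)=0$. Increasing $\epsilon$ increases $f$, so $\muQG$ stays bounded below. For $\epsilon>0$ the ratio $f'(x)/x$ lies between two positive constants, so PL holds. Finally, \eqref{eq:ball} at $x=2$ with $r=\sqrt\epsilon$ gives $\muLG=O(\sqrt\epsilon)$.

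\textbf{The invex example}. The derivative vanishes only at $0$, and $f''$ is bounded on $\R\setminus\{0\}$. The function is even, and for $x>0$
\[
f(x)\ge\int_0^xs\sin^2(\log s)\,ds=\frac{x^2}8\big(2-\cos(2\log x)-\sin(2\log x)\big)\ge\frac{2-\sqrt2}8x^2 .
\]
At $x_k=e^{-k\pi}$ we have $f'(x_k)\le x_k^3$, so PL fails. For $\eta\in(0,1)$, the decrease available in $B(x_k,\eta x_k)$ is at most $\eta x_k^2(\log^2(1-\eta)+x_k^2)$. Dividing by $(\eta x_k)^2$, and letting $k\to\infty$ and then $\eta\to0$, shows that LG fails.

\section{Talagrand's Inequality Implies LG}\label{app:nec}

From now on we assume (A1), that $f^*=0$, and that $0$ is a minimizer. The density of $\pi_t$ is $p_t=e^{-f/t}/Z_t$. The letter $K$ denotes a constant that may change between lines. It may depend on $f$ and on parameters that have been fixed, but not on $t$ or on the test function. The threshold in ``for small $t$'' is also independent of the test function.

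By (A1),
\begin{equation}\label{eq:taylor}
|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\frac L2(1+\norm{\nabla f(x)})\norm h^2\qquad\text{for }\norm h\le1 .
\end{equation}
In particular, $t^{n/2}/K\le Z_t\le K$ for small $t$. The duality theorem of \citet{bg} states that $\CT(\pi_t)\le\lambda$ if and only if
\begin{equation}\label{eq:dual}
\log\int e^v\dpi\le\int P_\lambda v\dpi\qquad\text{for all bounded measurable }v .
\end{equation}
In this section we suppose that $\CT(\pi_t)\le Ct$ along a sequence $t\to0$. The three claims below give (i)$\Rightarrow$(iii) in Theorem~\ref{thm:iff} and the lower bound in Theorem~\ref{thm:main}.

\textbf{The minimizer is unique}. Otherwise, let $\nu_1$ and $\nu_2$ be $\pi_t$ conditioned on two fixed disjoint closed balls centred at minimizers. By~\eqref{eq:taylor} we have $\KL(\nu_i\|\pi_t)=O(\log(1/t))$. Hence $W_2(\nu_1,\nu_2)\to0$, which is impossible.

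\textbf{LG holds with constant $1/C$}. Fix $x$ and $0\le c<f(x)$, and let $d=\dist(x,\{f\le c\})$. For $0<r<d/2$, set $a=(d-2r)^2/(2C)$ and $v=(a/t)\mathbf 1_{B(x,r)}$. Then
\[
0\le P_{Ct}v\le(a/t)\mathbf 1_{B(x,d-r)} .
\]
The minimum of $f$ on $B(x,d-r)$ is strictly larger than $c\ge0$, so $\int P_{Ct}v\dpi\to0$. For small $t$ in the sequence, \eqref{eq:dual} therefore gives
\[
(e^{a/t}-1)\,\pi_t(B(x,r))\le\frac{2a}t\,\pi_t(B(x,d-r)).
\]
Cancel $Z_t$, take logarithms and multiply by $t$. In the limit we obtain $a\le\max_{B(x,r)}f-c$. Letting $r\to0$ gives $d^2/(2C)\le f(x)-c$.

\textbf{If $f$ is $C^2$, then $\tau(\Gamma_z)\le C$ for each $z\in\Sigma$}. By~\eqref{eq:negative}, $H=\nabla^2f(z)$ has a negative eigenvalue. Write $y=(y_1,y_2)$, where $y_1$ is the component in the negative eigenspace. Given a continuous compactly-supported $g(y_1)$, let
\[
g_R(y)=g(y_1)\mathbf 1_{\{\norm{y_2}\le R\}},\qquad v(x)=g_R\big((x-z)/\sqrt t\big).
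\]
Both $v$ and $P_{Ct}v$ are bounded uniformly in $t$ and vanish outside a ball of radius $O(\sqrt t)$ around $z$. We have $s_t=t^{n/2}p_t(z)\to0$, because $f(z)>0$. Dividing~\eqref{eq:dual} by $s_t$, taking the limit, and subtracting the integral of $g_R$ from both sides gives
\[
\int\Psi(g_R)\,e^{-\langle Hy,y\rangle/2}\,dy\le\int D_Cg_R\;e^{-\langle Hy,y\rangle/2}\,dy .
\]
If there is no $y_2$ component, this is~\eqref{eq:model}.

Otherwise, note that only points within distance $\ell=2\sqrt{C\norm g_\infty}$ matter in the supremum defining $D_C$. So $D_Cg_R(y)=D_Cg(y_1)$ when $\norm{y_2}\le R-\ell$. Moreover, $D_Cg_R$ is at most $2\norm g_\infty$, and it vanishes if $\norm{y_2}>R+\ell$ or if $y_1$ is outside a fixed compact set. Let $m(R)$ be the integral of $e^{-\langle Hy_2,y_2\rangle/2}$ over $\norm{y_2}\le R$. The integrand is non-increasing along rays, so
\[
1\le \frac{m(R+\ell)}{m(R-\ell)}\le\Big(\frac{R+\ell}{R-\ell}\Big)^n\to1 .
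\]
Dividing by $m(R)$ and letting $R\to\infty$ gives~\eqref{eq:model} for $\Gamma_z$.

\section{LG Implies Talagrand's Inequality}\label{app:suff}

In this section $f$ satisfies LG with constant $\mu$, and $0$ is its only minimizer. Then $f(x)\ge\mu\norm x^2/2$, so for small $t$
\begin{equation}\label{eq:moments}
t^{n/2}/K\le Z_t\le Kt^{n/2},\qquad\int\norm x^2\dpi\le Kt .
\end{equation}
Define $\cE(v)=\log\int e^v\dpi-\int v\dpi$. Then~\eqref{eq:dual} reads $\cE(v)\le\int D_\lambda v\dpi$, and neither side changes when we add a constant to $v$.

\subsection{Smooth Test Functions}

It is enough to consider smooth $v$, and for these we can afford a small multiplicative error.

\begin{lemma}\label{lem:smooth}
Let $\lambda>0$ and $\eta\in(0,1]$. Call $v$ \emph{admissible} if it is bounded and its gradient is $\frac1{\eta\lambda}$-Lipschitz. Every admissible $v$ satisfies $D_\lambda v\ge\frac{\eta\lambda}4\norm{\nabla v}^2$. If
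\[
\cE(v)\le\Big(1+\frac{\eta^2}4\Big)\int D_\lambda v\dpi\qquad\text{for all admissible }v,
\]
then $\CT(\pi_t)\le(1+2\eta)\lambda$.
\end{lemma}
\begin{proof}
The first claim follows from
\[
D_\lambda v(y)\ge\sup_h\Big\{\langle\nabla v(y),h\rangle-\Big(1+\frac1\eta\Big)\frac{\norm h^2}{2\lambda}\Big\}.
\]
Next, let $x$ attain the supremum in $P_\lambda v(y)$. Then $\nabla v(x)=(x-y)/\lambda$, and expanding $v$ around $x$ gives $D_\lambda v(y)\le(1+1/\eta)\norm{x-y}^2/(2\lambda)$. Using the same $x$ with a larger parameter,
\begin{equation}\label{eq:gain}
D_{(1+\eta)\lambda}v(y)\ge D_\lambda v(y)+\frac\eta{1+\eta}\frac{\norm{x-y}^2}{2\lambda}\ge\Big(1+\frac{\eta^2}4\Big)D_\lambda v(y).
\end{equation}
Now let $v_0$ be bounded and measurable, and put $\lambda'=(1+2\eta)\lambda$. Define
\[
\phi=P_{\lambda'}v_0,\qquad u=-P_{\lambda'}(-\phi),\qquad v=P_{\eta\lambda}u .
\]
Then $v_0\le u\le v$ and $P_{(1+\eta)\lambda}v=P_{\lambda'}u\le\phi$. The function $v$ is the regularization of $\phi$ due to \citet{ll}. It is $\frac1{\eta\lambda}$-semi-convex and $\frac1{(1+\eta)\lambda}$-semi-concave, and hence admissible. The hypothesis and~\eqref{eq:gain} give
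\[
\log\int e^{v_0}\dpi\le\log\int e^v\dpi\le\int P_{(1+\eta)\lambda}v\dpi\le\int P_{\lambda'}v_0\dpi .\qedhere
\]
\end{proof}

\subsection{Moving Cubes Downhill}

The next two lemmas use the same construction. Take $t\le\min\{1,L^{-2}\}$ and tile $\R^n$ by closed cubes $Q$ of side $\sqrt t$. Let $b\ge1$, and suppose that in some of the cubes we have chosen a point $x_Q$ with $f(x_Q)\ge tb$. By LG there is a $y_Q$ with
\[
f(y_Q)\le f(x_Q)-tb,\qquad\norm{y_Q-x_Q}\le\sqrt{2tb/\mu}.
\]
Let $S_Q$ be the part of $B(y_Q,\sqrt t)$ within $60$ degrees of the direction $-\nabla f(y_Q)$, as seen from $y_Q$. If this gradient is zero, use any direction. By~\eqref{eq:taylor}, we have $f\le f(y_Q)+Lt/2$ on $S_Q$. Thus, with $K$ independent of $b$,
\begin{equation}\label{eq:cube}
|S_Q|\ge|Q|/K,\qquad p_t(x_Q)\le Ke^{-b}\min_{S_Q}p_t,\qquad S_Q\subset B\big(x_Q,(\sqrt{2b/\mu}+1)\sqrt t\big).
\end{equation}
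Put $r_b=\sqrt{2b/\mu}+\sqrt n$ and $B_Q=B(x_Q,r_b\sqrt t)$, which contains both $Q$ and $S_Q$. Each point of $\R^n$ lies in at most $Kb^{n/2}$ of the balls $B_Q$. The factor $e^{-b}$ will outweigh this overlap.

\begin{lemma}\label{lem:poincare}
Let $U$ be $\R^n$ or a fixed ball centred at $0$. For small $t$, every bounded Lipschitz $w$ with $\int_Uw\dpi=0$ satisfies
\[
\int w^2\Big(1+\frac{\norm{\nabla f}^2}t\Big)\dpi\le Kt\int\norm{\nabla w}^2\dpi .
\]
\end{lemma}
\begin{proof}
For compactly-supported $w$, integration by parts gives
\[
\frac1t\int w^2\norm{\nabla f}^2\dpi=\int\big(w^2\Delta f+2w\langle\nabla w,\nabla f\rangle\big)\dpi .
\]
We have $\Delta f\le nL(2+\norm{\nabla f}^2)$ almost everywhere by (A1), and $2w\langle\nabla w,\nabla f\rangle\le w^2\norm{\nabla f}^2/(2t)+2t\norm{\nabla w}^2$. Hence
\begin{equation}\label{eq:hardy}
(1-2nLt)\int w^2\norm{\nabla f}^2\dpi\le4t^2\int\norm{\nabla w}^2\dpi+4nLt\int w^2\dpi .
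\end{equation}
Cut-offs and Fatou's lemma extend this to bounded Lipschitz $w$.

Write $J=t\int\norm{\nabla w}^2\dpi$. By~\eqref{eq:hardy}, it remains to show that $\int w^2\dpi\le KJ$. Since $\pi_t(U)\ge\frac12$ for small $t$, we have $\int w^2\dpi\le3\operatorname{Var}_{\pi_t}(w)$. So it is enough to prove this bound after adding a constant of our choice to $w$. We split $\R^n$ into three parts.

\emph{Steep points}. Let $\Lambda=32nL$. For small $t$, \eqref{eq:hardy} shows that the integral of $w^2$ over $\{\norm{\nabla f}^2>\Lambda t\}$ is at most $KJ+\frac14\int w^2\dpi$.

\emph{Flat cubes at high levels}. Call $Q$ flat if it meets $\{\norm{\nabla f}^2\le\Lambda t\}$, and let $x_Q$ minimize $f$ on $Q$. Suppose $Q$ is flat and $f(x_Q)\ge tb$. Below, $K_b$ is a constant that may depend on $b$, while $K$ does not. The Euclidean Poincar\'e inequality on $B_Q$ and the bound $|S_Q|\ge|Q|/K$ give
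\[
\int_Qw^2\,dx\le K\int_{S_Q}w^2\,dx+K_b\,t\int_{B_Q}\norm{\nabla w}^2dx .
\]
By flatness and~\eqref{eq:taylor}, $f/t$ varies by at most $K_b$ on $B_Q$ for small $t$. Multiplying by $p_t(x_Q)$ and using~\eqref{eq:cube},
\[
\int_Qw^2\dpi\le Ke^{-b}\int_{S_Q}w^2\dpi+K_b\,t\int_{B_Q}\norm{\nabla w}^2\dpi .
\]
The sum over these cubes is at most $Kb^{n/2}e^{-b}\int w^2\dpi+K_bJ$. Fix $b$ so that the first coefficient is at most $\frac14$.

\emph{Flat cubes at low levels}. If $f(x_Q)<tb$, then $Q\subset B(0,r_b\sqrt t)$. On this ball $f/t$ is bounded. Shift $w$ to have Lebesgue mean zero on it. The Euclidean Poincar\'e inequality then bounds its contribution by $K_bJ$.

Adding the three parts gives $\int w^2\dpi\le K_bJ+\frac12\int w^2\dpi$.
\end{proof}

The next lemma is where the value of the LG constant enters. Once $\lambda/t$ is above $1/\mu$, large values of the test function are negligible.

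\begin{lemma}\label{lem:tail}
Fix $C_0>1/\mu$. The following hold for small $t$ and all $\lambda\ge C_0t$, with $K_0$ and $m$ independent of $t$ and $\lambda$.
\begin{enumerate}
\item[(a)] There is a $K_0$ such that $\cE(v)\le\int D_\lambda v\dpi+K_0$ for all bounded continuous $v$.
\item[(b)] For all $A,\epsilon>0$ there is an $m>0$ such that every bounded continuous $v$ with $\int P_\lambda v\dpi\le A$ satisfies
\[
\int_{\{|v|>m\}}\Psi(v)\dpi\le\epsilon\int(v^2+D_\lambda v)\dpi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=(\mu C_0)^{-1/2}<1$. For all $x$ and $y$,
\[
v(x)\le P_\lambda v(y)+\frac{\norm{x-y}^2}{2C_0t}\le P_\lambda v(y)+\frac1{2C_0t}\Big(\frac{\norm x^2}\theta+\frac{\norm y^2}{1-\theta}\Big).
\]
Average over $y$, and use~\eqref{eq:moments} and $\norm x^2\le2f(x)/\mu$, to get
\begin{equation}\label{eq:envelope}
v(x)\le\int P_\lambda v\dpi+K+\theta f(x)/t .
\end{equation}
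Since $\int e^{\theta f/t}\dpi=Z_{t/(1-\theta)}/Z_t\le K$, this proves (a).

For (b), let $\sigma=\theta^{-1/2}>1$ and let $a$ be large, depending on $A$ and $C_0$. In each cube that meets $\{v\ge a\}$, let $x_Q$ minimize $f$ on $Q\cap\{v\ge a\}$. By~\eqref{eq:envelope},
\[
f(x_Q)/t\ge(a-A-K)/\theta\ge\sigma a,
\]
so we can use~\eqref{eq:cube} with $b=\sigma a$. On $S_Q$ we have
\[
P_\lambda v\ge a-\frac{(\sqrt{2\sigma a/\mu}+1)^2}{2C_0}=(1-\theta^{3/2})a-O(\sqrt a)\ge2 .
\]
Also, $\pi_t(Q\cap\{v\ge a\})\le p_t(x_Q)|Q|\le Ke^{-\sigma a}\pi_t(S_Q)$. Summing over the cubes,
\[
\pi_t\{v\ge a\}\le Ka^{n/2}e^{-\sigma a}\,\pi_t\{P_\lambda v\ge2\}\le Ka^{n/2}e^{-\sigma a}\int(v^2+D_\lambda v)\dpi .
\]
The last step holds because $P_\lambda v\ge2$ forces $v\ge1$ or $D_\lambda v\ge1$. Now
\[
\int_{\{v>m\}}\Psi(v)\dpi\le\sum_{j\ge0}e^{m+j+1}\pi_t\{v\ge m+j\},
\]
and since $\sigma>1$, the right side is at most $\frac\epsilon2\int(v^2+D_\lambda v)\dpi$ for large $m$. On $\{v<-m\}$ we simply use $\Psi(v)\le|v|\le v^2/m$.
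\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

Only (iii)$\Rightarrow$(ii) remains. Take $C_0=2/\mu$, $\eta=1$, and $\lambda=Ct$ with $C\ge C_0$. Let $v$ be admissible with $\int v\dpi=0$, and write $\cD=\int D_\lambda v\dpi$. If $\cD\ge4K_0$, then $\cE(v)\le\frac54\cD$ by Lemma~\ref{lem:tail}(a).

Otherwise Lemma~\ref{lem:tail}(b) applies with $A=4K_0$ and $\epsilon=1$. Using $\log s\le s-1$, and $\Psi(s)\le e^ms^2$ for $|s|\le m$, we obtain
\[
\cE(v)\le\int\Psi(v)\dpi\le\cD+(e^m+1)\int v^2\dpi\le\Big(1+\frac{4K(e^m+1)}C\Big)\cD .
\]
The last step combines Lemma~\ref{lem:poincare} with the first claim of Lemma~\ref{lem:smooth}. Neither $K$ nor $m$ depends on $C$, so for large $C$ the factor is at most $\frac54$. Lemma~\ref{lem:smooth} then gives $\CT(\pi_t)\le3Ct$ for small $t$. \qed

\section{The Saddle Constant}\label{app:tau}

Since $D_Cg$ is non-decreasing in $C$, inequality~\eqref{eq:model} holds for every $C>\tau(\Gamma)$. A change of variables gives $\tau(s\Gamma)=\tau(\Gamma)/s$. Restricting $g$ to an affine subspace can only decrease $D_Cg$. So by integrating along the lines parallel to a top eigenvector,
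\begin{equation}\label{eq:tau}
\tau(\Gamma)\le\tau_1/\lambda_{\max}(\Gamma),\qquad\text{with equality when }k=1 .
\end{equation}

\textbf{The upper bound $\tau_1\le4$}. We prove~\eqref{eq:model} with $C=4$ and both integrals restricted to $[0,\infty)$. The other half-line is symmetric. For $s>0$ let
\[
F(s)=\int_0^se^{y^2/2}dy,\qquad G(s)=\int_0^se^{g}\,dF,\qquad X=F^{-1}\circ G,\qquad\ell=\log(G/F).
\]
Then $X$ is an increasing bijection of the half-line, and $\ell(s)=\log F(X(s))-\log F(s)$.

We bound $X-s$ in two ways. For $u\ge0$ we have $F(s+u)\ge\int_0^se^{(y+u)^2/2}dy\ge e^{u^2/2}F(s)$, so $(X-s)^2/2\le|\ell|$. The maximum of Dawson's integral is $0.5410\ldots$ \citep[Section~7.1]{as}, which gives $F/F'\le0.542\sqrt2<\sqrt{5/8}$ and hence $(X-s)^2\le\frac58\ell^2$. Therefore
\begin{equation}\label{eq:cost}
\frac{(X-s)^2}2\le\min\Big\{|\ell|,\frac{5\ell^2}{16}\Big\}\le4\Psi(-|\ell|/2)\le4\Psi(-\ell/2).
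\end{equation}
The middle inequality holds at $|\ell|=16/5$ because $e^{-8/5}>1/5$. It extends to all $\ell$ because, for $u>0$, $\Psi(-u)/u$ is increasing and $\Psi(-u)/u^2$ is decreasing.

Convexity of the exponential gives $e^{\ell/2}\ge e^g(1+\ell/2-g)$, which re-arranges to
\[
e^gg-(e^g-1)\ge e^g\Psi(-\ell/2)+\big[e^g(1-e^{-\ell/2})+1-e^{\ell/2}\big].
\]
The bracket is the derivative of $(\sqrt G-\sqrt F)^2$ with respect to $F$, so its integral against $dF$ over any $[0,S]$ is non-negative. Since $g$ and $P_4g$ have compact support, for large $S$ we get from~\eqref{eq:cost} that
\[
\int_0^\infty P_4g\,dF=\int_0^SP_4g(X(s))\,dG(s)\ge\int_0^S\Big(g-\frac{(X-s)^2}8\Big)dG\ge\int_0^\infty(e^g-1)\,dF .
\]
Subtracting $\int_0^\infty g\,dF$ from both sides completes the argument.

\textbf{The lower bound $\tau_1>1$}. Let $h(y)=e^{-y^2/2}$ and $g=\epsilon h$ for small $\epsilon>0$. Let $q(y)$ be the maximum of $|h'|$, $|h''|$ and $|h'''|$ on $[y-1,y+1]$. The function $q$ is bounded and $q^2e^{y^2/2}$ is integrable. The optimal displacement $s$ in $D_1g(y)$ solves $s=\epsilon h'(y+s)$, so $|s|\le\epsilon q(y)$. Taylor expansions then give
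\[
D_1g\le\frac{\epsilon^2}2(h')^2+\frac{\epsilon^3}2(h')^2h''+K\epsilon^4q^2,\qquad\Psi(g)\ge\frac{\epsilon^2}2h^2+\frac{\epsilon^3}6h^3 .
\]
The quadratic terms have equal integrals against $e^{y^2/2}dy$. For the cubic terms,
\[
\int\Big(\frac{h^3}6-\frac{(h')^2h''}2\Big)e^{y^2/2}dy=\int\Big(\frac16-\frac{y^4-y^2}2\Big)e^{-y^2}dy=\frac{\sqrt\pi}{24}>0 .
\]
So $g$ strictly violates~\eqref{eq:model} with $C=1$ when $\epsilon$ is small.

The compactly-supported functions $g_\delta=\max\{g-\delta,0\}$ satisfy $D_1g_\delta\le D_1g$, and $\Psi(g_\delta)\uparrow\Psi(g)$ as $\delta\downarrow0$. Thus one of them also strictly violates~\eqref{eq:model} with $C=1$. By dominated convergence, it does so for some $C>1$.

\section{The Exact Talagrand Constant}

We now prove the upper bound in Theorem~\ref{thm:main}. We assume (A1) and (A2), and we may assume $\mu=\muLG>0$. Then $\nabla^2f(0)\succeq\mu I$, so $0$ is an isolated stationary point and $\Sigma$ is compact. Let $C_*$ be the claimed limit. By~\eqref{eq:negative} and Appendix~\ref{app:tau}, we have $C_*\le\tau_1/\mu$.

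Fix $C>C_*$ and put $\lambda=Ct$. Fix a closed ball $U$ centred at $0$ on which $\nabla^2f\succeq I/C$. This ball is disjoint from $\Sigma$.

\begin{lemma}\label{lem:saddle}
For all $m,\epsilon>0$ there is a neighbourhood $N$ of $\Sigma$ such that, for small $t$, every bounded continuous $v$ satisfies
\[
\int_{N\cap\{|v|\le m\}}\Psi(v)\dpi\le(1+\epsilon)\int_{U^c}D_\lambda v\dpi+\epsilon\int v^2\dpi .
\]
\end{lemma}
\begin{proof}
If $\Sigma$ is empty, take $N$ empty. Otherwise choose $C_1\in(C_*,C)$ and define $C_2>0$ by $1/C_1=1/C+1/C_2$.

\emph{The model inequality}. For $z\in\Sigma$, any vector $q$, and any continuous compactly-supported $g$ on $\R^n$, we have
\begin{equation}\label{eq:tilted}
\int\Psi(g)\,d\gamma\le\int D_{C_1}g\,d\gamma,\qquad d\gamma=e^{-\langle q,y\rangle-\langle\nabla^2f(z)y,y\rangle/2}\,dy .
\end{equation}
Indeed, on each translate of the negative eigenspace, the density of $\gamma$ is a multiple of a translate of the weight in~\eqref{eq:model}. We apply~\eqref{eq:model} there and use Fubini's theorem.

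\emph{Cutting off}. Let $\bar v$ be $v$ clipped to $[-m,m]$. For $R\ge2C_1m$, let $\chi:\R^n\to[0,1]$ be $R^{-1/2}$-Lipschitz, equal to $1$ on $B(0,R)$, and equal to $0$ outside $B(0,R+\sqrt R)$. Given a centre $\xi$, write $x=\xi+\sqrt t\,y$ and set $g(y)=\chi(y)\bar v(x)$. For two points $y,y'$ with images $x,x'$,
\[
g(y')-g(y)\le\max\{v(x')-v(x),0\}+|v(x)|\,\norm{y'-y}/\sqrt R .
\]
Splitting the quadratic penalty according to $1/C_1=1/C+1/C_2$ gives
\[
D_{C_1}g(y)\le D_\lambda v(x)+\frac{C_2}{2R}v(x)^2 .
\]
Since $|g|\le m$, the left side vanishes for $\norm y>R'=R+2\sqrt R$.

\emph{Comparing with the model}. Fix $R$ and $\delta>0$. The Hessian is uniformly continuous near $\Sigma$, so there is an $r>0$ with the following property for small $t$. If $\norm{\xi-z}\le2r$ for some $z\in\Sigma$, and $\norm y\le R'$, then
\[
\Big|\frac{f(\xi+\sqrt t\,y)-f(\xi)}t-\frac{\langle\nabla f(\xi),y\rangle}{\sqrt t}-\frac{\langle\nabla^2f(z)y,y\rangle}2\Big|\le\delta .
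\]
We also take $3r<\dist(\Sigma,U)$. Using~\eqref{eq:tilted} with $q=\nabla f(\xi)/\sqrt t$ gives
\[
\int_{B(\xi,R\sqrt t)}\Psi(\bar v)\dpi\le e^{2\delta}\int_{B(\xi,R'\sqrt t)}\Big(D_\lambda v+\frac{C_2}{2R}v^2\Big)\dpi .
\]

\emph{Averaging over centres}. Integrate this inequality over all $\xi$ within $2r$ of $\Sigma$, and let $N$ be the $r$-neighbourhood of $\Sigma$. Once $R'\sqrt t\le r$, Fubini's theorem gives
\[
\int_N\Psi(\bar v)\dpi\le e^{2\delta}\Big(\frac{R'}R\Big)^n\int_{U^c}\Big(D_\lambda v+\frac{C_2}{2R}v^2\Big)\dpi .
\]
The result follows by choosing $R$ large and $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta\in(0,1]$. We check the hypothesis of Lemma~\ref{lem:smooth}. Let $v$ be admissible, normalized so that $\int_Uv\dpi=0$, and write $\cD=\int D_\lambda v\dpi$. By Lemma~\ref{lem:tail}(a) with $C_0=C$, we may assume $\cD\le4K_0/\eta^2$. Lemmas~\ref{lem:smooth} and~\ref{lem:poincare} give
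\begin{equation}\label{eq:K1}
\int v^2\Big(1+\frac{\norm{\nabla f}^2}t\Big)\dpi\le K_1\cD ,
\end{equation}
where $K_1$ depends only on $f$, $C$, $U$ and $\eta$. In particular, $\int P_\lambda v\dpi\le\cD+\sqrt{K_1\cD}$ is bounded by a constant $A$.

\textbf{Near the minimizer}. The measure $\pi_t$ conditioned on $U$ has a $\frac1\lambda$-strongly-convex potential on a convex set. Such a measure satisfies the Talagrand and log-Sobolev inequalities with constant $\lambda$ \citep{bl}. Together with Jensen's inequality, this gives
\[
0\le E_U:=\log\Big(\frac1{\pi_t(U)}\int_Ue^v\dpi\Big)\le\frac1{\pi_t(U)}\int_UD_\lambda v\dpi .
\]
Since $E_U\ge0$, we have $\int e^v\dpi\le e^{E_U}\big(1+\int_{U^c}(e^v-1)\dpi\big)$. Taking logarithms and subtracting $\int v\dpi=\int_{U^c}v\dpi$,
\begin{equation}\label{eq:split}
\cE(v)\le\frac1{\pi_t(U)}\int_UD_\lambda v\dpi+\int_{U^c}\Psi(v)\dpi .
\end{equation}
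Here $\pi_t(U)\to1$. We fix $\epsilon>0$ and split the last integral into three parts.

\textbf{Large values}. By Lemma~\ref{lem:tail}(b) and~\eqref{eq:K1}, there is an $m$ such that $\{|v|>m\}$ contributes at most $\epsilon(K_1+1)\cD$.

\textbf{Near the saddle points}. With $N$ from Lemma~\ref{lem:saddle}, the set $N\cap\{|v|\le m\}$ contributes at most $(1+\epsilon)\int_{U^c}D_\lambda v\dpi+\epsilon K_1\cD$.

\textbf{Everywhere else}. Outside $U\cup N$, (A2) gives $\norm{\nabla f}\ge a$ for some $a>0$. Since $\Psi(v)\le e^mv^2$ on $\{|v|\le m\}$, \eqref{eq:K1} bounds the remaining contribution by $e^ma^{-2}K_1t\,\cD$.

Substituting into~\eqref{eq:split}, we obtain
\[
\cE(v)\le\big(1+2\epsilon(K_1+1)+o(1)\big)\cD,
\]
where the $o(1)$ term is uniform in $v$. Choosing $\epsilon$ and then $t$ small makes the factor at most $1+\eta^2/4$. So $\CT(\pi_t)\le(1+2\eta)Ct$ for small $t$, and we let $\eta\to0$ and $C\to C_*$. The matching lower bound is in Appendix~\ref{app:nec}, and the sharpness of $\tau_1$ follows from~\eqref{eq:quartic}.
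\end{proof}

\section{The Transport-Information Constant}

In this section we prove Theorem~\ref{thm:WI}.

\textbf{Lower bound}. By (A2) and~\eqref{eq:descent}, $f$ grows at least linearly at infinity. Hence $\pi_t$ converges weakly to the point mass at $0$. Fix a probability measure $\nu=h^2dx$ with $h\ge0$ smooth and compactly supported. Then
\[
t^2I(\nu)=\int\norm{2t\nabla h+h\nabla f}^2dx\to\int\norm{\nabla f}^2d\nu,\qquad\liminf_{t\to0}W_2^2(\nu,\pi_t)\ge\int\norm x^2d\nu .
\]
If $\CWI(\pi_t)\le Ct$ along a sequence, then shrinking $\nu$ to a point gives $\norm x\le C\norm{\nabla f(x)}$ for all $x$.

For the upper bound, let $\mu=\muEB>0$ and fix $C>C'>1/\mu$. Then $\Sigma$ is empty and $\muLG\ge\mu$, so Theorem~\ref{thm:main} gives $\CT(\pi_t)\le C't$ for small $t$. Call $\nu=\psi^2\pi_t$ \emph{good} if $W_2^2(\nu,\pi_t)\le C^2t^2I(\nu)$. We find three families of good measures and then combine them.

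\textbf{Large information}. By EB and~\eqref{eq:hardy},
\begin{equation}\label{eq:second}
\mu^2\int\norm x^2d\nu\le\frac{t^2I(\nu)+4nLt}{1-2nLt}.
\end{equation}
We also have $W_2(\nu,\pi_t)\le(\int\norm x^2d\nu)^{1/2}+K\sqrt t$ by~\eqref{eq:moments}. So there is a $\Lambda$ such that, for small $t$, every $\nu$ with $tI(\nu)\ge\Lambda$ is good.

\textbf{Small support}. There is an $M$ such that, for small $t$, $\pi_t\{\psi>0\}\le1/M$ implies $tI(\nu)\ge4\Lambda$. To see this, suppose $tI(\nu)<4\Lambda$. By~\eqref{eq:second}, $\nu(B(0,R\sqrt t))\ge\frac12$ for some fixed $R$. In the variable $x/\sqrt t$, the density of $\pi_t$ on $B(0,R)$ is between two positive constants, and $\psi$ is bounded in $H^1(B(0,R))$. The Sobolev embedding bounds $\psi$ in $L^q(B(0,R))$ for some $q>2$. H\"older's inequality then gives $\frac12\le KM^{-(1-2/q)}$, which fails for large $M$.

\textbf{Bounded density}. For each fixed $M'$ and small $t$, every $\nu$ with $\psi^2\le M'$ is good. To see this, let $U$ be a ball centred at $0$ on which $\nabla^2f\succeq I/C'$. Let $c$ and $\bar\psi$ be the $\pi_t$-averages of $\psi^2$ and $\psi$ over $U$. Then $c\to1$ uniformly in $\nu$, and since $c-1-\log c\ge0$,
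\[
\KL(\nu\|\pi_t)\le\int\big(\psi^2\log(\psi^2/c)-\psi^2+c\big)\dpi .
\]
The log-Sobolev inequality on $U$ bounds the integral over $U$ by $C'tI(\nu)/2$. Outside $U$, the integrand is at most
\[
K(\psi-\sqrt c)^2\le2K(\psi-\bar\psi)^2+2K(c-\bar\psi^2).
\]
As $\norm{\nabla f}$ is bounded below outside $U$, Lemma~\ref{lem:poincare} gives $\int_{U^c}(\psi-\bar\psi)^2\dpi\le Kt^2I(\nu)$ and $c-\bar\psi^2\le KtI(\nu)$. Since $\pi_t(U^c)\to0$, we get $\KL(\nu\|\pi_t)\le(C'+o(1))\,tI(\nu)/2$. Combined with $\CT(\pi_t)\le C't$, this shows that $\nu$ is good.

\textbf{General measures}. Fix $\epsilon\in(0,1]$. Let $\vartheta$ be $\epsilon\log(\psi/\sqrt M)$ clipped to $[0,\pi/2]$, and put $\psi_1=\psi\cos\vartheta$ and $\psi_2=\psi\sin\vartheta$. These are Lipschitz and compactly supported, and
\[
\psi_1^2+\psi_2^2=\psi^2,\qquad\norm{\nabla\psi_1}^2+\norm{\nabla\psi_2}^2\le(1+\epsilon^2)\norm{\nabla\psi}^2 .
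\]
Let $\nu_i$ be the probability measure proportional to $\psi_i^2\pi_t$, omitting it if $\psi_i=0$. With $s=\int\psi_2^2\dpi$, we have $\nu=(1-s)\nu_1+s\nu_2$ and
\[
(1-s)I(\nu_1)+sI(\nu_2)\le(1+\epsilon^2)I(\nu).
\]
By Markov's inequality $\pi_t\{\psi_2>0\}\le1/M$, so $tI(\nu_2)\ge4\Lambda$ and $\nu_2$ is good. If $s>\frac12$, then $tI(\nu)\ge\Lambda$ and $\nu$ itself is good. If $s\le\frac12$, then $\nu_1$ has density at most $2Me^{\pi/\epsilon}$ with respect to $\pi_t$, so it is good for small $t$. Convexity of $W_2^2(\cdot,\pi_t)$ then gives
\[
W_2^2(\nu,\pi_t)\le(1+\epsilon^2)C^2t^2I(\nu).
\]
Letting $t\to0$, and then $\epsilon\to0$ and $C\to1/\mu$, completes the proof. \qed

\end{document}
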